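# ON THE SIZE OF NECESSARY CONDITIONS THAT IMPLY M- OR C-STATIONARITY FOR MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an Abadie-type constraint qualification, every local minimizer of a mathematical program with equilibrium constraints is M-stationary. With $l$ complementarity constraints, this conclusion is a disjunction of up to $3^l$ linear systems. We show that exponential size is unavoidable. For infinitely many $l$ we construct linear constraint data of polynomial size that satisfy MPEC-MFCQ and have the following property. Every necessary condition on the objective gradient that implies M-stationarity, or merely C-stationarity, has size $2^{\Omega(l)}$ as a disjunction of linear systems, and size $2^{\Omega(l^{2/13})}$ as a disjunction of semidefinite systems. The objective gradient must enter the systems affinely, but they may use any auxiliary variables and depend on the constraints in any way. The bounds need no complexity assumption, and the first is optimal up to the constant in the exponent.

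## 1 Introduction

This paper concerns first order conditions for the *mathematical program with equilibrium constraints* (MPEC)

$$
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & g(z)\le 0,\quad h(z)=0,\\
& G(z)\ge 0,\quad H(z)\ge 0,\quad G(z)^TH(z)=0,
\end{aligned}\tag{1}
$$

with continuously differentiable $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to\mathbb R^l$.

Flegel and Kanzow [6, Theorem 3.9], following Ye [22], proved that a local minimizer of (1) is M-stationary if the MPEC version of the Abadie constraint qualification, MPEC-ACQ, holds. Their conclusion has a different form from the Karush-Kuhn-Tucker conditions. The latter are a single linear system, whereas M-stationarity asks that one of up to $3^l$ linear systems be solvable.

The theorem has since been improved in several ways. A Guignard-type condition suffices [7]. Gfrerer [9] and Benko and Gfrerer [1] strengthened the conclusion. Harder [11] showed that one of the three alternatives can be dropped at each index, which leaves $2^l$ systems. One may therefore hope for a necessary condition that is at least as strong as M-stationarity and has a short description. For the weaker concept of A-stationarity such a condition exists, and it is a single linear system [5].

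The negative results known to us each concern one fixed concept. Strong stationarity may fail at a minimizer under MPEC-MFCQ [15]. Local optimality in linear bilevel programming is hard to check [19], and so are standard stationarity concepts for piecewise affine functions [17]. These results leave room for some other, simpler condition between B-stationarity and M-stationarity.

We rule out all such conditions that are short disjunctions of linear or semidefinite systems in the objective gradient and auxiliary variables. For an explicit family of linear constraint data, built from any suitable expander graph, the size must be $2^{\Omega(l)}$ in the linear case and $2^{\Omega(l^{2/13})}$ in the semidefinite case. This remains true if the condition only has to imply C-stationarity.

The main step is a rigidity theorem. For our constraints, a necessary condition that implies C-stationarity either has exponentially many convex pieces, or it coincides with B-stationarity on a certain slice of objective gradients. On that slice, B-stationarity means nonnegativity of an arbitrary quadratic function of $\Omega(l)$ binary variables.

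From there we apply the theory of extended formulations, which goes back to Yannakakis [20] and Fiorini et al. [4]. We use the rank bounds of [2, 13]. Lower bounds that allow a limited number of integer variables are known for combinatorial polytopes [3]. There the set to be described is prescribed, whereas here it may be any set between a convex cone and a much larger nonconvex one.

The construction also borrows the codes of Gallager [8] with the expansion argument of Sipser and Spielman [16], the three-valued evaluation of circuits (see [12]), and the encoding of circuits by linear inequalities [18]. Counting convex pieces through forbidden averages is a familiar device, see [14].

Section 2 defines descriptions of first order conditions and collects the tools. Section 3 constructs the constraints, proves the rigidity theorem and derives the lower bounds.

We write $[k]=\{1,\dots,k\}$ and use $\oplus$ for addition modulo 2. Vector inequalities are componentwise. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

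## 2 Preliminaries

Fix the constraints of (1) and a feasible point $z^*$. Let $\mathcal I_g=\{i\mid g_i(z^*)=0\}$ and

$$
\alpha=\{i\mid H_i(z^*)>0\},\qquad
\beta=\{i\mid G_i(z^*)=H_i(z^*)=0\},\qquad
\gamma=\{i\mid G_i(z^*)>0\}.
$$

All gradients are taken at $z^*$. The *MPEC-linearized cone* $\mathcal T^{lin}$ consists of all $d$ with

$$
\begin{gathered}
\nabla g_i^Td\le0\ \ (i\in\mathcal I_g),\qquad \nabla h_i^Td=0\ \ (i\in[p]),\qquad
\nabla G_i^Td=0\ \ (i\in\alpha),\qquad \nabla H_i^Td=0\ \ (i\in\gamma),\\
\min\{\nabla G_i^Td,\nabla H_i^Td\}=0\ \ (i\in\beta).
\end{gathered}
$$

*MPEC-ACQ* says that $\mathcal T^{lin}$ is the tangent cone of the feasible set at $z^*$. *MPEC-MFCQ* says that the gradients $\nabla h_i$ ($i\in[p]$), $\nabla G_i$ ($i\in\alpha\cup\beta$) and $\nabla H_i$ ($i\in\gamma\cup\beta$) are linearly independent, and that some $d$ orthogonal to all of them has $\nabla g_i^Td<0$ for $i\in\mathcal I_g$.

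We identify each stationarity concept with the set of objective gradients $c=\nabla f(z^*)$ that satisfy it. B-stationarity is the convex cone

$$
\mathcal B=\{c\mid c^Td\ge0\ \text{ for all } d\in\mathcal T^{lin}\}.
$$

The other concepts require multipliers with

$$
\begin{gathered}
c+\sum_{i\in\mathcal I_g}\lambda_i^g\nabla g_i+\sum_{i=1}^p\lambda_i^h\nabla h_i
=\sum_{i=1}^l\big[\lambda_i^G\nabla G_i+\lambda_i^H\nabla H_i\big],\\
\lambda^g\ge0,\qquad \lambda^G_\gamma=0,\qquad\lambda^H_\alpha=0,
\end{gathered}\tag{2}
$$

together with a sign rule for each $i\in\beta$:

- strong stationarity: $\lambda_i^G\ge0$ and $\lambda_i^H\ge0$;
- M-stationarity: $\lambda_i^G,\lambda_i^H\ge0$, or $\lambda_i^G=0$, or $\lambda_i^H=0$;
- C-stationarity: $\lambda_i^G\lambda_i^H\ge0$;
- A-stationarity: $\lambda_i^G\ge0$ or $\lambda_i^H\ge0$.

Let $\mathcal M$ and $\mathcal C$ be the sets belonging to M- and C-stationarity. By [6], we have $\mathcal B\subseteq\mathcal M\subseteq\mathcal C$. To allow a residual in (2), we also put

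$$
\mathcal C_\varepsilon=\{c\mid \|c-c'\|_1\le\varepsilon\ \text{ for some } c'\in\mathcal C\}.
$$

**Definition 2.1** *A set $\mathcal Q\subseteq\mathbb R^n$ is a* necessary condition *if $\nabla f(z^*)\in\mathcal Q$ for every continuously differentiable $f$ for which $z^*$ is a local minimizer of (1). It* implies C-stationarity *if $\mathcal Q\subseteq\mathcal C$, and likewise for the other concepts.*

Under MPEC-ACQ, every superset of $\mathcal B$ is a necessary condition.

**Definition 2.2** *A* linear system of order $s$ *for a set $P$ is a representation*

$$
P=\{c\mid \exists\lambda:\ L(c,\lambda)\in\mathbb R^s_+,\ L'(c,\lambda)=0\}
$$

*with real affine maps $L,L'$. In a* semidefinite system of order $s$*, the cone $\mathbb R^s_+$ is replaced by the cone of positive semidefinite $s\times s$ matrices.*

*A* linear (semidefinite) description *of $\mathcal Q$ is a representation $\mathcal Q=\mathcal Q_1\cup\dots\cup\mathcal Q_N$ with a linear (semidefinite) system of order $s_j$ for each $\mathcal Q_j$. Its* size *is $\sum_{j=1}^N(s_j+1)$.*

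Auxiliary variables and equations are not counted. The coefficients may depend on the constraints of (1) in any way.

**Proposition 2.3** *Let MPEC-ACQ hold at $z^*$.*

*(a) $\mathcal M$ is a necessary condition with a linear description of size at most $3^l(m+2l+1)$.*

*(b) Solvability of (2) with $\lambda^G_\beta\ge0$ is a necessary condition that implies A-stationarity. It has a linear description of size at most $m+l+1$. The same holds with $\lambda^H_\beta\ge0$.*

**Proof.** Necessity in (a) is [6, Theorem 3.9], and each choice of one alternative per index gives one system. By Farkas' lemma, the first set in (b) is the dual cone of the polyhedral cone $\{d\in\mathcal T^{lin}\mid\nabla H_i^Td=0,\ i\in\beta\}$. Hence it contains $\mathcal B$, cf. [5]. The second set is treated symmetrically. $\square$

The *nonnegative rank* of a matrix is the least $s$ such that its entries can be written as $\langle U_i,V_j\rangle$ with $U_i,V_j\in\mathbb R^s_+$. The *psd rank* is defined in the same way with positive semidefinite $s\times s$ matrices. Both ranks are subadditive when blocks of rows are stacked. The following link to systems is standard [20, 10].

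**Proposition 2.4** *Let $P$ have a linear (semidefinite) system of order $s$. Take finitely many points $c_i\in P$ and finitely many affine functions $\ell_j$ that are nonnegative on $P$. Then the matrix $(\ell_j(c_i))$ has nonnegative (psd) rank at most $s+1$.*

**Proof.** Replace the cone by its smallest face containing $L(c,\lambda)$ for all solutions $(c,\lambda)$. This face is self-dual in its span, and Slater's condition holds relative to it. Conic duality gives $V_j$ in the face and $\mu_j\ge0$ such that $\ell_j(c)=\langle L(c,\lambda),V_j\rangle+\mu_j$ for all solutions. This is a factorization of order $s+1$. $\square$

We identify a quadratic function

$$
q(x)=q_0+\sum_{r,t=1}^\nu q_{rt}x_rx_t,\qquad x\in\{0,1\}^\nu,
$$

with its coefficient vector, and write $\min q$ for its minimum over $\{0,1\}^\nu$. Let

$$
\mathcal P_\nu=\{q\mid \|q\|_\infty\le1,\ \min q\ge0\},
$$

where the norm is that of the coefficient vector. We quote two rank bounds.

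**Theorem 2.5** *(a)* (Braun, Fiorini, Pokutta, Steurer [2]) *Let a nonnegative matrix be indexed by $b,x\in\{0,1\}^\nu$. If its entry is 2 whenever $b^Tx=0$ and 1 whenever $b^Tx=1$, then its nonnegative rank is $2^{\Omega(\nu)}$.*

*(b)* (Lee, Raghavendra, Steurer [13]) *Let $F\subset\mathcal P_\nu$ consist of one suitably scaled inequality for each facet of the correlation polytope $\operatorname{conv}\{xx^T\mid x\in\{0,1\}^\nu\}$. Then the matrix $(q(x))_{q\in F,\,x\in\{0,1\}^\nu}$ has psd rank $2^{\Omega(\nu^{2/13})}$.*

Our last tool is a circuit that tolerates missing inputs. Circuits consist of two-input NAND gates. A *wire* is an input or a gate, and its *depth* is the length of a longest path to it from an input.

We evaluate circuits over $\{0,1,*\}$, where $*$ means "unknown". A gate has value 1 if one of its arguments is 0, value 0 if both are 1, and value $*$ otherwise. By induction, a wire with value 0 or 1 keeps this value when unknown inputs are replaced by bits. With the usual NAND expressions, AND returns 0 as soon as one argument is 0, and OR returns 1 as soon as one argument is 1.

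Given a map $E:\{0,1\}^\nu\to\{0,1\}^k$, put $W=[k]\times\{1,2\}$. A *sharing* of $x$ is a vector $y\in\{0,1\}^W$ with

$$
y_{(i,1)}\oplus y_{(i,2)}=E(x)_i\qquad(i\in[k]).
$$

For $S\subseteq[k]$, let $y^S$ be obtained from $y$ by replacing the entries in $S\times\{1,2\}$ by $*$.

**Lemma 2.6** *There is an integer $\kappa\ge50$ with the following property. For every $\nu\ge1$ and $k=\kappa\nu$, there are a map $E$ and a circuit with input set $W$, outputs $o_{rt}$ $(r,t\in[\nu])$, $O(\nu^2)$ wires and depth $O(\log 2\nu)$ such that:*

*(a) for every input in $\{0,1\}^W$ there is an $x\in\{0,1\}^\nu$ such that each $o_{rt}$ has value $x_rx_t$;*

*(b) if $y$ is a sharing of $x$ and $|S|\le2\nu$, then each $o_{rt}$ has value $x_rx_t$ on the input $y^S$.*

**Proof.** Let $\kappa$ be a large multiple of 50. Choose 25 independent, uniformly random partitions of $[k]$ into blocks of size 50. We call the resulting $k/2$ blocks *checks*, counted with multiplicity. Each position lies in 25 checks. We first show that the following holds with positive probability:

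$$
\begin{gathered}
\text{for every } U\subseteq[k] \text{ with } |U|\le3\nu, \text{ there are at most } 4|U| \text{ pairs } (i,B)\\
\text{such that } B \text{ is a check},\ i\in B\cap U \text{ and } |B\cap U|\ge2.
\end{gathered}\tag{3}
$$

Fix $U$ with $u=|U|\in[3\nu]$. In each partition, reveal the blocks of the elements of $U$ one at a time. Call a step a *repeat* if it hits a block that contains an earlier element of $U$. Given the past, each of the $25u$ steps is a repeat with probability at most $49u/(k-u)\le100u/k$. So the probability that some $U$ has at least $2|U|$ repeats is at most

$$
\sum_{u=1}^{3\nu}\binom ku2^{25u}\Big(\frac{100u}{k}\Big)^{2u}
\le\sum_{u\ge1}\Big(\frac{3\mathrm e\cdot2^{25}\cdot10^4}{\kappa}\Big)^u,
$$

which is less than 1 for large $\kappa$. A check with $j\ge2$ elements of $U$ accounts for $j$ pairs and for $j-1\ge j/2$ repeats. We may therefore fix partitions that satisfy (3).

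The words in $\{0,1\}^k$ with even parity on every check form a linear code of dimension at least $k/2\ge\nu$. Choose $\nu$ positions on which this code projects onto $\{0,1\}^\nu$. Let $E(x)$ be a codeword that equals $x$ on these positions.

The circuit first forms the word with entries $y_{(i,1)}\oplus y_{(i,2)}$. It then performs $\lceil\log_2 2\nu\rceil$ rounds. In a round, each of the 25 checks containing $i$ votes for the parity of its other 49 entries, and the new entry $i$ is the majority of the votes. We implement majority as the OR of the ANDs of all sets of 13 votes. If 13 votes are known and equal, this returns their value.

Finally, the circuit outputs all pairwise ANDs of the entries in the $\nu$ chosen positions. This gives (a). Each round has constant depth and $O(k)$ gates, so the bounds on size and depth hold.

For (b), note that a round leaves codewords unchanged. On the input $y^S$, every known entry and every known vote therefore agrees with $E(x)$. Let $R$ and $R'$ be the sets of unknown positions before and after a round, and suppose $1\le|R|\le2\nu$. Each $i\in R'$ lies in at least 13 checks that meet $R\setminus\{i\}$.

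Assume $|R'|\ge|R|/2$. Choose $T\subseteq R'$ with $|T|=\lceil|R|/2\rceil$ and put $U=R\cup T$. Then $|U|\le3|T|\le3\nu$, and (3) gives

$$
13|T|\le4|U|\le12|T|,
$$

which is impossible. Hence $|R'|<|R|/2$. If $R$ is empty, so is $R'$. At most $2\nu$ entries are unknown at the start, so none is unknown after the last round. $\square$

## 3 Lower Bounds

Fix $\nu$ and the circuit of Lemma 2.6, and let $\Delta$ be its depth. The vector $z$ consists of a variable $\tau$, variables $X_{rt}$ for $r,t\in[\nu]$, two variables $a_w^0,a_w^1$ for each wire $w$, and a variable $e_w$ for each input $w\in W$. One may think of $a_w^b$ as the support for the claim that $w$ has value $b$. The constraints are

$$
\begin{aligned}
&a_w^0\ge0,\quad a_w^1\ge0 &&\text{for each wire } w,\\
&a_w^0\le a_u^1,\quad a_w^0\le a_v^1,\quad a_w^1\le a_u^0+a_v^0 &&\text{for each gate } w=\mathrm{NAND}(u,v),\\
&0\le X_{rt}\le a^1_{o_{rt}},\quad 0\le\tau-X_{rt}\le a^0_{o_{rt}} &&\text{for } r,t\in[\nu],\\
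&G_w(z)\ge0,\quad H_w(z)\ge0,\quad G_w(z)H_w(z)=0 &&\text{for } w\in W,
\end{aligned}\tag{4}
$$

where

$$
G_w(z)=a_w^0-e_w,\qquad H_w(z)=a_w^1-e_w .
$$

We write the first three lines as $g(z)\le0$. They do not involve the variables $e_w$. There are no equality constraints, and

$$
l=2\kappa\nu,\qquad n=O(l^2),\qquad m=O(l^2).
$$

The functions $g,G,H$ are linear, with integer coefficients of absolute value at most 2. Throughout this section $z^*=0$, so every constraint is active.

**Proposition 3.1** *The system (4) satisfies MPEC-ACQ and MPEC-MFCQ at $z^*$. A set $\mathcal Q$ is a necessary condition if and only if $\mathcal B\subseteq\mathcal Q$.*

**Proof.** The feasible set is the closed cone $\mathcal T^{lin}$, so MPEC-ACQ holds. Moreover, $z^*$ minimizes $c^Tz$ for each $c\in\mathcal B$. Together these facts give the last assertion.

The gradients of the $G_w$ and $H_w$ are linearly independent, since each involves its own variable $a_w^b$. Consider the direction with

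$$
a_w^0=a_w^1=2^{-\operatorname{depth}(w)},\qquad e_w=1,\qquad \tau=2^{-\Delta},\qquad X_{rt}=\tau/2 .
$$

It satisfies $G=H=0$ and $g<0$. Hence MPEC-MFCQ holds. $\square$

We now define the objectives. A *key* is a pair $\omega=(\sigma,\pi)\in\{1,2\}^k\times\{0,1\}^k$. It *selects* the inputs $(i,\sigma_i)$, and it is *compatible* with $y\in\{0,1\}^W$ if $y_{(i,\sigma_i)}=\pi_i$ for all $i$. For a given $x$, each key is compatible with exactly one sharing of $x$. Each sharing is compatible with exactly $2^k$ keys, one for each $\sigma$.

Put $K=\nu^22^\Delta$, which is polynomially bounded in $\nu$. For a key $\omega$ and a quadratic $q$, define $c(\omega,q)$ by

$$
c(\omega,q)^Tz=q_0\tau+\sum_{r,t}q_{rt}X_{rt}+K\sum_{w\in W}e_w
+4kK\sum_{i=1}^k\Big(a_{(i,\sigma_i)}^{1-\pi_i}-e_{(i,\sigma_i)}\Big).\tag{5}
$$

The third term is an exact penalty for supporting both values of an input. The last term pins one input of each pair, which leaves $x$ completely free. An average over several keys can pin both inputs of most pairs, and then it determines $x$. The proof rests on this difference.

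Let $y$ be a sharing of $x$ and let $|S|\le2\nu$. Evaluate the circuit on $y^S$, and define $d=d(x,y,S)$ by

$$
\tau=1,\qquad X_{rt}=x_rx_t,\qquad e_w=0,\qquad
a_w^b=\begin{cases}1&\text{if } w \text{ has value } b,\\0&\text{otherwise.}\end{cases}
$$

This vector is feasible for (4). The second line follows from the evaluation rule, and the third from Lemma 2.6(b). The last line holds because no input has both values. By inspection, $\|d\|_\infty=1$ and

$$
G_w(d)=H_w(d)=0\qquad\text{for } w\in S\times\{1,2\},\tag{6}
$$

$$
c(\omega,q)^Td=q(x)\qquad\text{for every key }\omega\text{ compatible with } y.\tag{7}
$$

**Lemma 3.2** *Let $\omega$ be a key and $\|q\|_\infty\le1$. Then $c(\omega,q)\in\mathcal B$ if and only if $\min q\ge0$.*

**Proof.** If $q(x)<0$, let $y$ be the sharing of $x$ compatible with $\omega$. By (7), $d(x,y,\emptyset)$ is a feasible descent direction.

Now let $\min q\ge0$ and let $z$ be feasible. Then $\tau\ge0$ and $e_w=\min\{a_w^0,a_w^1\}\ge0$. Put $\eta=\sum_{w\in W}e_w$. For each input choose $y_w\in\{0,1\}$ with $a_w^{1-y_w}=e_w$, and extend $y$ to all wires by evaluating the circuit. We claim that

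$$
a_w^{1-y_w}\le2^{\operatorname{depth}(w)}\eta\qquad\text{for every wire } w.\tag{8}
$$

This is clear for inputs. Let $w=\mathrm{NAND}(u,v)$. If $y_w=1$, we may assume $y_u=0$, and then $a_w^0\le a_u^1=a_u^{1-y_u}$. If $y_w=0$, then $y_u=y_v=1$ and $a_w^1\le a_u^{1-y_u}+a_v^{1-y_v}$. So (8) follows by induction.

By Lemma 2.6(a), the outputs equal $x_rx_t$ for some $x$. The third line of (4) and (8) give $|X_{rt}-\tau x_rx_t|\le2^\Delta\eta$. Each summand in the last term of (5) is some $G_w(z)$ or $H_w(z)$, and so is nonnegative. Therefore

$$
c(\omega,q)^Tz\ge\tau q(x)-\nu^22^\Delta\eta+K\eta=\tau q(x)\ge0.\qquad\square
$$

The next lemma shows that a convex set of C-stationary gradients can overlook a given point $x$ for only a few keys.

**Lemma 3.3** *Let $0\le\varepsilon\le1$, let $P\subseteq\mathcal C_\varepsilon$ be convex, and let $x\in\{0,1\}^\nu$. Call a key $\omega$* bad for $(P,x)$ *if there is a $q$ with*

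$$
\|q\|_\infty\le1,\qquad q(x)<-\varepsilon,\qquad c(\omega,q)\in P.\tag{9}
$$

*Then the fraction of keys that are bad for $(P,x)$ is at most $2^{-2\nu-1}$.*

**Proof.** Fix a sharing $y$ of $x$. Let $\Sigma\subseteq\{1,2\}^k$ consist of the first components of the bad keys compatible with $y$. The sharings of $x$ partition the keys into classes of size $2^k$, so it suffices to prove

$$
|\Sigma|\le2^{k-2\nu-1}.
$$

We may assume $\Sigma\ne\emptyset$. Let $S$ be the set of coordinates that are constant on $\Sigma$. Since $|\Sigma|\le2^{k-|S|}$, it is enough to derive a contradiction from $|S|\le2\nu$.

Put $W'=([k]\setminus S)\times\{1,2\}$. This set is nonempty because $k>2\nu$. By the definition of $S$, each $w\in W'$ is selected by some bad key $\omega^w$ compatible with $y$. Choose $q^w$ as in (9) and form

$$
\bar c=\frac1{|W'|}\sum_{w\in W'}c(\omega^w,q^w).
$$

By convexity, $\bar c\in P$. Hence there is a $c'\in\mathcal C$ with $\|c'-\bar c\|_1\le\varepsilon$. Let $d=d(x,y,S)$. From (7) and (9) we obtain $\bar c^Td<-\varepsilon$. Since $\|d\|_\infty=1$, it follows that

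$$
c'^Td<0.\tag{10}
$$

Now let $(\lambda^g,\lambda^G,\lambda^H)$ be C-stationarity multipliers for $c'$, and let $w\in W'$. The coefficient of $e_w$ in (5) is $K-4kK$ if the key selects $w$, and $K$ otherwise. At least one of the $|W'|\le2k$ averaged keys selects $w$. So the $e_w$-component of $\bar c$ is at most $K-2K\le-1$, and that of $c'$ is nonpositive.

The variable $e_w$ occurs only in $G_w$ and $H_w$. The corresponding row of (2) therefore reads

$$
\lambda_w^G+\lambda_w^H=-c'_{e_w}\ge0.
$$

Together with $\lambda_w^G\lambda_w^H\ge0$, this forces $\lambda_w^G\ge0$ and $\lambda_w^H\ge0$.

Finally, multiply (2) by $d$. The terms with $w\notin W'$ vanish by (6). Since $d$ is feasible, we get

$$
c'^Td=-(\lambda^g)^Tg(d)+\sum_{w\in W'}\big[\lambda_w^GG_w(d)+\lambda_w^HH_w(d)\big]\ge0.
$$

This contradicts (10). $\square$

We can now prove the rigidity theorem. It assumes nothing about the pieces except convexity.

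**Theorem 3.4** *Let $0\le\varepsilon\le1$, and let $\mathcal Q\subseteq\mathcal C_\varepsilon$ be a necessary condition for (4) that is a union of at most $2^\nu$ convex sets. Then at least half of all keys $\omega$ have the following property: for every $q$ with $\|q\|_\infty\le1$,*

$$
\min q\ge0\quad\Longrightarrow\quad c(\omega,q)\in\mathcal Q\quad\Longrightarrow\quad\min q\ge-\varepsilon.\tag{11}
$$

*In particular, if $\varepsilon=0$, then $\mathcal Q$ and $\mathcal B$ coincide on $\{c(\omega,q)\mid\|q\|_\infty\le1\}$ for these keys.*

**Proof.** The first implication holds for every key, by Lemma 3.2 and Proposition 3.1. There are at most $2^{2\nu}$ pairs $(P,x)$ consisting of a piece of $\mathcal Q$ and a point of $\{0,1\}^\nu$. By Lemma 3.3, at most half of the keys are bad for one of these pairs. Every other key satisfies the second implication. The last assertion follows from Lemma 3.2. $\square$

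For rational data, M-stationarity can be certified by multipliers of polynomial length. A condition with few convex pieces is unlikely to have short certificates of any kind.

**Corollary 3.5** *For each $\nu$, let $\mathcal Q^\nu$ be a necessary condition for (4) that implies C-stationarity and is a union of at most $2^\nu$ convex sets. If membership of rational vectors in these sets is a problem in* NP*, then* coNP $\subseteq$ NP/poly*, and the polynomial hierarchy collapses.*

**Proof.** Take a graph with vertex set $[\nu]$ and an integer $0\le\theta\le\nu^2$, and put

$$
q(x)=\frac1{\nu^2}\Big(\theta-\sum_{\text{edges }\{r,t\}}(x_r-x_t)^2\Big).
$$

Then $\|q\|_\infty\le1$, and $\min q\ge0$ says that no cut has more than $\theta$ edges. Deciding this is coNP-complete. As advice for $\nu$, use the system (4) and a key satisfying (11) with $\varepsilon=0$. With this advice, $c(\omega,q)$ is computable in polynomial time, and it lies in $\mathcal Q^\nu$ exactly when $\min q\ge0$. Thus coNP $\subseteq$ NP/poly, and the collapse follows from [21]. $\square$

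Our main result needs no complexity assumption.

**Theorem 3.6** *Consider the systems (4), which have $l=2\kappa\nu$ complementarity constraints, $O(l^2)$ variables and inequalities, and satisfy MPEC-ACQ and MPEC-MFCQ at $z^*=0$. Let $\mathcal Q$ be any necessary condition at $z^*$.*

*(a) If $\mathcal Q\subseteq\mathcal C_1$, then every linear description of $\mathcal Q$ has size $2^{\Omega(l)}$.*

*(b) If $\mathcal Q\subseteq\mathcal C$, then every semidefinite description of $\mathcal Q$ has size $2^{\Omega(l^{2/13})}$.*

*In particular, both bounds hold if $\mathcal Q$ implies M-stationarity.*

**Proof.** Let $\varepsilon=1$ in case (a) and $\varepsilon=0$ in case (b). Take a description $\mathcal Q=\mathcal Q_1\cup\dots\cup\mathcal Q_N$ with orders $s_j$ and size $s$. If $N>2^\nu$, we are done, since $s\ge N$.

Otherwise, fix a key $\omega$ satisfying (11) and put

$$
P_j=\{q\mid\|q\|_\infty\le1,\ c(\omega,q)\in\mathcal Q_j\}.
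$$

The map $q\mapsto c(\omega,q)$ is affine, so $P_j$ has a system of the same type of order $s_j+2(\nu^2+1)$. By (11), the sets $P_j$ cover $\mathcal P_\nu$, and each affine function $q\mapsto q(x)+\varepsilon$ is nonnegative on each $P_j$.

Let $F\subset\mathcal P_\nu$ be finite. Split the rows of the matrix

$$
\big(q(x)+\varepsilon\big)_{q\in F,\ x\in\{0,1\}^\nu}\tag{12}
$$

into blocks by assigning each $q$ to one set $P_j$ that contains it. Proposition 2.4 applies to each block. Hence the nonnegative rank of (12) in case (a), and its psd rank in case (b), is at most

$$
\sum_{j=1}^N(s_j+2\nu^2+3)\le(2\nu^2+3)\,s.\tag{13}
$$

In case (a), let $F$ consist of the quadratics

$$
q^b(x)=1-\sum_rb_rx_r^2+\sum_{r\ne t}b_rb_tx_rx_t,\qquad b\in\{0,1\}^\nu.
$$

On $\{0,1\}^\nu$ we have $q^b(x)=(1-b^Tx)^2$, so $q^b\in\mathcal P_\nu$. The matrix (12) then satisfies the hypothesis of Theorem 2.5(a), and (13) yields $s=2^{\Omega(\nu)}$.

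In case (b), the set $F$ from Theorem 2.5(b) yields $s=2^{\Omega(\nu^{2/13})}$. Since $l=2\kappa\nu$, both assertions follow. $\square$

By Proposition 2.3(a), the bound in (a) is optimal up to the constant in the exponent. Neither the number of pieces nor their order can be bounded below in this way on its own: $\mathcal B$ is a single polyhedral cone, and $\mathcal M$ has only small pieces. The bound also covers mixed-binary linear formulations, since $r$ binary variables and $s$ inequalities give a description of size at most $2^r(s+1)$.

The tolerance in (a) is not an artifact of scaling. The proof uses the inclusion $\mathcal Q\subseteq\mathcal C_1$ only for averages of the vectors (5) with $\|q\|_\infty\le1$, and these have polynomially bounded norm. So (a) also holds if the residual in (2) is allowed to be a sufficiently small inverse polynomial multiple of $\|c\|_1$.

The theorem also shows exactly which sign rules force exponential size. Let a rule be given by a closed set $\Lambda\supseteq\mathbb R^2_+$ of admissible pairs $(\lambda_i^G,\lambda_i^H)$, and suppose it is invariant under positive rescaling of $G_i$ and of $H_i$. If $\Lambda$ contains a pair with negative product, it contains one of the half-planes $\{\lambda_i^G\ge0\}$ and $\{\lambda_i^H\ge0\}$. Under MPEC-ACQ, Proposition 2.3(b) then gives a necessary condition of linear size that implies the rule. Otherwise the rule implies C-stationarity, and Theorem 3.6 applies.

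## 4 Conclusion

The exponential case distinction in the theorem of Flegel and Kanzow cannot be removed. Even for linear data satisfying MPEC-MFCQ, every disjunction of linear systems that is necessary for optimality and implies C-stationarity may need size $2^{\Omega(l)}$. With semidefinite systems, the size is still $2^{\Omega(l^{2/13})}$.

Our constant $\kappa$ is very large, and we have not determined the best base of the exponential or the true order of the semidefinite bound. The results concern conditions that are fixed before the objective is known. They do not bound the running time of algorithms that choose their subproblems after seeing $\nabla f(z^*)$.
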